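# Quantum Universal Hypothesis Testing Without Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Grootveld, Yang, Chen, Gandikota and Pollack used state tomography to construct universal one- and two-sample quantum tests whose type II error exponent is proportional to the squared trace distance. We give a short proof that estimates no state and uses no representation theory. It rests on Hoeffding's lemma and the fact that matrix inversion reverses order. We recover each of their bounds with the same or a better constant, with one exception: the one-sample exponent $\frac12\|\rho-\sigma\|_1^2$ that they state for entangled measurements is false. We prove it with $\frac14$ in place of $\frac12$, and show that $\frac14$ cannot be improved.

## 1 Introduction

In 1965, Hoeffding showed that a single test can separate a known distribution from every other distribution, with the best possible error exponent against each [1]. Grootveld et al. [2] formulated the quantum version, quantum universal hypothesis testing (QUHT), together with a two-sample variant. Their main result is that, at any fixed type I error level, the type II error decays as $\exp(-k\|\rho-\sigma\|_1^2/c)$ in the number of copies $k$. The constant $c$ depends on the setting. Their proofs estimate the state and then invoke concentration results for tomography [3, 4].

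The constants that do not depend on the dimension are the difficult ones. In [2] they come from the estimator of Haah et al. [3], whose analysis uses Schur–Weyl duality and bounds on Schur polynomials. Related work reaches a finer exponent, the reverse sandwiched relative entropy, also through Schur–Weyl duality [5–9]. In particular, [7, Proposition 1 and Theorem 3] gives the one-sample exponent $\frac14\|\rho-\sigma\|_1^2$, and [9] identifies the best unitarily invariant one-sample exponent. Mixed-state tomography can also be reduced to pure-state tomography [10], at the cost of constructing a random purification channel.

For the trace-distance bounds, none of this machinery is needed. Given a nominal state $\rho$ and $m$ copies of the unknown state, we accept the null hypothesis with the operator

$$
A=\Bigg(I+\frac{\alpha}{|\mathcal G|}\sum_{G\in\mathcal G}\bigg(\frac{e^{G}}{\operatorname{Tr}[\rho e^{G}]}\bigg)^{\otimes m}\Bigg)^{-1},
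$$

where $\mathcal G$ is a grid of Hermitian matrices. Linearity bounds the type I error. Discarding all but one term inside the inverse bounds the type II error. The terms need not commute. The complete argument is in Appendices A.1 and A.2.

The ingredients are familiar. Averaging nonnegative statistics of null mean at most one is the method of mixtures, now often phrased in terms of e-values [11, 12]. Combining tests over a finite net goes back to Le Cam [13]. The operator $(I+W)^{-1}$ is the parallel sum [14] of $I$ and $W^{-1}$, and parallel sums and harmonic means have other uses in quantum testing [15, 16]. Our contribution is to combine these into an elementary proof for QUHT.

One statement of [2] cannot be proved as written. Its Theorem 6 claims the one-sample constant $c=2$, and we show that no universal test achieves any $c<4$. The obstruction is a circle of alternatives that differ only by a phase. This idea comes from Hayashi and Fang [8] and Ferrezuelo-Oteo et al. [9], and the failure of $c=2$ can also be deduced from [9, Corollary 1]. We give a direct argument that covers two samples as well.

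## 2 Problem Setup

States are density operators on $\mathbb C^d$, with $d\ge2$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity. Throughout,

$$
\Delta=\|\rho-\sigma\|_1\in[0,2].
$$

### 2.1 Quantum Hypothesis Testing

A test is an operator $0\le A\le I$. On a joint state $\omega$, it accepts the null hypothesis with probability $\operatorname{Tr}[\omega A]$. It has *level* $\alpha\in(0,1)$ if $\operatorname{Tr}[\omega(I-A)]\le\alpha$ for every null state $\omega$. Its type II error at an alternative $\omega$ is $\beta=\operatorname{Tr}[\omega A]$.

A test uses *independent measurements* if it measures each copy separately and processes the outcomes classically. General tests use *entangled measurements*. Randomized decisions are allowed. They are inessential, since rounding the acceptance probabilities at $1/2$ at most doubles both errors.

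### 2.2 Quantum Universal Hypothesis Testing

In the one-sample problem, $\rho$ is known and we receive $\sigma^{\otimes m}$. The hypotheses are

$$
H_0:\sigma=\rho,\qquad H_1:\sigma\ne\rho .
$$

As in [2], the test may depend on $\rho$, $\alpha$ and $m$, but not on $\sigma$.

### 2.3 Quantum Two-Sample Test

In the two-sample problem, we receive $\sigma^{\otimes m}\otimes\rho^{\otimes n}$ and test the same hypotheses. The test may depend on neither state.

To treat the problems together, let $s\in\{1,2\}$ be the number of samples. Put $k=m$ when $s=1$, and $k=\min\{m,n\}$ when $s=2$.

## 3 Results

Table 1 compares our constants with those of [2]. Our bounds hold for every $k\ge1$, with the prefactor

$$
K_d(k)=e^6(2dk+1)^{d^2}.
$$

The correction to the exponent is therefore $O(\ln k)$, where [2] allows $O(\sqrt k)$. We also need no assumption on $m/n$. The proofs are in Appendix A.

**Table 1.** The constant $c$ in $\beta\lesssim\exp(-k\Delta^2/c)$. (1S: one-sample, 2S: two-sample.)

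| Setting | Measurements | Stated in [2] | Proved here |
|---|---|---|---|
| 1S qubit | Independent | $54$ (Thm. 2) | $36$ |
| 2S qubit | Independent | $216$ (Thm. 3) | $72$ |
| 1S qudit | Independent | $86d^3$ (Thm. 4) | $4(2d-1)^2$ |
| 2S qudit | Independent | $344d^3$ (Thm. 5) | $8(2d-1)^2$ |
| 1S qudit | Entangled | $2$ (Thm. 6, false) | $4$, optimal |
| 2S qudit | Entangled | $8$ (Thm. 7) | $8$, optimal |

### 3.1 Pure State QUHT

When $\rho$ is pure, the argument of [2, Theorem 1] needs no simplification. Measure $\{\rho,I-\rho\}$ on each copy, and accept if every outcome is the first one. The type I error is zero, and $\beta=(\operatorname{Tr}[\rho\sigma])^m=F(\rho,\sigma)^m$.

### 3.2 Independent Measurements

**Theorem 1 (Independent One- and Two-Sample).** *Let $s\in\{1,2\}$, $\alpha\in(0,1)$ and $D=d(2d-1)$. The $s$-sample problem has a level-$\alpha$ test using independent measurements such that, at every alternative,*

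$$
\beta\le\frac{K_D(k)}{\alpha}\exp\left(-\frac{k\|\rho-\sigma\|_1^2}{4s(2d-1)^2}\right).
$$

Every copy receives the same measurement. For qubits, it is the measurement of a uniformly random Pauli observable.

### 3.3 Entangled Measurements

The next two theorems are the central statements. Theorem 1 follows by applying them to classical outcomes.

**Theorem 2 (Entangled One-Sample).** *For every $\rho$, $m$ and $\alpha\in(0,1)$, there is a level-$\alpha$ test such that, for every $\sigma$,*

$$
\beta\le\frac{K_d(m)}{\alpha}\exp\left(-\frac{m\|\rho-\sigma\|_1^2}{4}\right).
$$

**Theorem 3 (Entangled Two-Sample).** *For every $m$, $n$ and $\alpha\in(0,1)$, there is a level-$\alpha$ test such that, for every $\rho$ and $\sigma$,*

$$
\beta\le\frac{K_d(k)}{\alpha}\exp\left(-\frac{k\|\rho-\sigma\|_1^2}{8}\right).
$$

Neither constant can be improved in any dimension.

**Theorem 4 (Optimal Constants).** *Fix $\alpha\in(0,1)$. Consider either the one-sample problem with a pure nominal state, or the two-sample problem with $m=n$. Let $(A_k)$ be any sequence of tests that have level $\alpha$ for all large $k$. For each $r\in(0,1]$, there is an alternative, fixed independently of $k$, such that*

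$$
\|\rho-\sigma\|_1^2=\frac{4s^2r^2}{(1+r^2)^s}
\qquad\text{and}\qquad
\liminf_{k\to\infty}-\frac1k\ln\beta_k\le s\ln(1+r^2).
$$

*Consequently, no $c<4s$ gives an exponent of at least $\|\rho-\sigma\|_1^2/c$ at every alternative.*

For example, $s=r=1$ gives an alternative with $\Delta^2=2$ and exponent at most $\ln2$. Theorem 6 of [2] would give an exponent of at least $1$.

## 4 Discussion

The discrepancy with [2] comes from two conventions for fidelity. The tail bound [3, Eq. (14)] concerns $\sqrt F$, but [2] applies it to $F$. Once this is corrected, the arguments of [2] give $c=4$ for one sample and $c=16$ for two. One can regain $c=8$ from tomography by using the independence of the two estimates. Our proof reaches $4$ and $8$ directly.

The value $c=2$ is attainable if the test may depend on $\sigma$, which universality forbids. Measure $S=\operatorname{sgn}(\sigma-\rho)$ on each copy, and accept when the sample mean is at most $\operatorname{Tr}[\rho S]+t$, where $t=\sqrt{2\ln(1/\alpha)/m}$. Hoeffding's inequality [17] gives level $\alpha$, and gives $\beta\le e^{-m(\Delta-t)^2/2}$ once $t<\Delta$. The factor of two in Theorem 2 is thus the worst-case price of not knowing the alternative.

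The construction also recovers the fidelity exponent that follows from [3]. Choose a dense sequence $L_1,L_2,\dots$ of positive definite matrices, and apply Lemma 1 below to $X_j=(L_j/\operatorname{Tr}[\rho L_j])^{\otimes m}$ for $j\le m$. For each such $j$,

$$
\beta\le\frac m\alpha\big(\operatorname{Tr}[\rho L_j]\operatorname{Tr}[\sigma L_j^{-1}]\big)^m .
$$

Alberti's formula [18] states that $\inf_{L>0}\operatorname{Tr}[\rho L]\operatorname{Tr}[\sigma L^{-1}]=F(\rho,\sigma)$, so the exponent is at least $-\ln F(\rho,\sigma)$. We do not obtain the finer exponents of [5–9], and we make no claim that the entangled tests can be implemented efficiently.

## Appendix A: Proofs

Theorems 1–3 use two standard facts.

First, $0<X\le Y$ implies $Y^{-1}\le X^{-1}$. Indeed, $X^{-1/2}YX^{-1/2}\ge I$, so its inverse satisfies $X^{1/2}Y^{-1}X^{1/2}\le I$.

Second, Hoeffding's lemma [17] states that a random variable $Z\in[-a,a]$ satisfies $\mathbb Ee^Z\le e^{\mathbb EZ+a^2/2}$. Apply it to the outcomes of measuring a Hermitian matrix $G$ on $\rho$, and $-G$ on $\sigma$. Multiplying the two bounds gives

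$$
\operatorname{Tr}[\rho e^{G}]\operatorname{Tr}[\sigma e^{-G}]\le\exp\big(\|G\|^2-\operatorname{Tr}[(\sigma-\rho)G]\big). \tag{1}
$$

### A.1 Generic Result

**Lemma 1 (Combining Statistics).** *Let $X_1,\dots,X_N$ be positive definite, with $\operatorname{Tr}[\omega X_j]\le1$ for every $j$ and every null state $\omega$. Then*

$$
A=\Big(I+\frac\alpha N\sum_{j}X_j\Big)^{-1}
$$

*is a level-$\alpha$ test, and $A\le\frac N\alpha X_j^{-1}$ for every $j$.*

*Proof.* Put $W=\frac\alpha N\sum_jX_j$. Then $0\le A\le I$ and $I-A=W(I+W)^{-1}\le W$, so the type I error is at most $\operatorname{Tr}[\omega W]\le\alpha$. The last claim follows by inverting $I+W\ge\frac\alpha NX_j$. ∎

### A.2 Proof of Theorems 2 and 3

Let $\mathcal G$ consist of the Hermitian $d\times d$ matrices whose entries have real and imaginary parts in $\frac1{dk}\mathbb Z\cap[-1,1]$. It has $N=(2dk+1)^{d^2}$ elements. Any Hermitian $H$ with $\|H\|\le1$ can be rounded to some $G\in\mathcal G$ by changing each entry by at most $1/(dk)$. Then $\|G-H\|\le1/k$.

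For two samples, keep $k$ copies of each state and pair them, giving $(\sigma\otimes\rho)^{\otimes k}$. Apply Lemma 1 to the operators

$$
X_G=\bigg(\frac{e^{G}}{\operatorname{Tr}[\rho e^G]}\bigg)^{\otimes k}\quad(s=1),
\qquad
X_G=\Big(e^{-\|G\|^2}\,e^{G}\otimes e^{-G}\Big)^{\otimes k}\quad(s=2),
$$

indexed by $G\in\mathcal G$. The first family depends only on $\rho$, and the second on neither state.

*Type I error.* For $s=1$, the null mean of $X_G$ equals $1$. For $s=2$, it is at most $1$ by (1) with $\sigma=\rho$. Both tests therefore have level $\alpha$.

*Type II error.* The operator $X_G^{-1}$ is a tensor power, so its mean factorizes. For every $G\in\mathcal G$, Lemma 1 and (1) give

$$
\begin{aligned}
\beta&\le\frac N\alpha\Big(e^{(s-1)\|G\|^2}\operatorname{Tr}[\rho e^G]\operatorname{Tr}[\sigma e^{-G}]\Big)^k\\
&\le\frac N\alpha\exp\Big(k\big(s\|G\|^2-\operatorname{Tr}[(\sigma-\rho)G]\big)\Big).
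\end{aligned}\tag{2}
$$

The matrix $H=\frac{\Delta}{2s}\operatorname{sgn}(\sigma-\rho)$ satisfies $\|H\|\le\frac\Delta{2s}\le1$ and $\operatorname{Tr}[(\sigma-\rho)H]=\frac{\Delta^2}{2s}$. Choose $G\in\mathcal G$ with $\|G-H\|\le1/k$. The exponent in (2) is then at most

$$
k\left(s\Big(\frac\Delta{2s}+\frac1k\Big)^2-\frac{\Delta^2}{2s}+\frac\Delta k\right)
=-\frac{k\Delta^2}{4s}+2\Delta+\frac sk
\le-\frac{k\Delta^2}{4s}+6 .
$$

Since $e^6N=K_d(k)$, this proves both theorems. ∎

### A.3 Proof of Theorem 1

We need one measurement that preserves a fixed fraction of the trace distance. Such measurements are studied systematically in [19]. Here the one suggested by the polarization identity suffices.

For $1\le a<b\le d$ and $\zeta\in\{\pm1,\pm i\}$, put $|v_{ab\zeta}\rangle=|a\rangle+\zeta|b\rangle$. Consider the $D=d(2d-1)$ operators

$$
\frac{|a\rangle\langle a|}{2d-1}\quad(1\le a\le d),
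\qquad
\frac{|v_{ab\zeta}\rangle\langle v_{ab\zeta}|}{2(2d-1)} .
$$

They sum to $I$, because $\sum_\zeta|v_{ab\zeta}\rangle\langle v_{ab\zeta}|=4(|a\rangle\langle a|+|b\rangle\langle b|)$. Let $p$ and $q$ be the outcome distributions on $\rho$ and $\sigma$, and put $Y=\rho-\sigma$. Then

$$
\tfrac12\langle v_{ab\zeta}|Y|v_{ab\zeta}\rangle=\tfrac12(Y_{aa}+Y_{bb})+\operatorname{Re}(\zeta Y_{ab}).
$$

Pair $\zeta$ with $-\zeta$ and use $|x+y|+|x-y|\ge2|y|$. The absolute values of these four numbers sum to at least $2|\operatorname{Re}Y_{ab}|+2|\operatorname{Im}Y_{ab}|\ge2|Y_{ab}|$. Hence

$$
(2d-1)\|p-q\|_1\ge\sum_{a,b=1}^d|Y_{ab}|\ge\|Y\|_1, \tag{3}
$$

where the last step is the triangle inequality for $Y=\sum_{a,b}Y_{ab}|a\rangle\langle b|$.

Let $A$ be the test from Theorem 2 or 3 in dimension $D$, with nominal state $\operatorname{diag}(p)$ in the one-sample case. Measure every copy as above, and on observing the outcome string $x$, accept with probability $\langle x|A|x\rangle$. This rule has exactly the errors of $A$ on the states $\operatorname{diag}(p)$ and $\operatorname{diag}(q)$. It has level $\alpha$, since $\sigma=\rho$ implies $q=p$, and

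$$
\beta\le\frac{K_D(k)}\alpha\exp\left(-\frac{k\|p-q\|_1^2}{4s}\right).
$$

Inequality (3) completes the proof. ∎

### A.4 Proof of Theorem 4

Choose orthonormal vectors $|0\rangle,|1\rangle$, with $\rho=|0\rangle\langle0|$ in the one-sample case. For $z\in\mathbb C$, put $u_z=|0\rangle+z|1\rangle$ and

$$
v_k(z)=u_z^{\otimes k}\quad(s=1),
\qquad
v_k(z)=u_z^{\otimes k}\otimes u_{-z}^{\otimes k}\quad(s=2).
$$

The unit vector $v_k(0)$ is a null state. For $|z|=r$, the vector $v_k(z)$ has squared norm $(1+r^2)^{sk}$, and its normalization is an alternative. Write $\beta_k(z)$ for the type II error there. For unit vectors $\phi,\psi$, the squared trace norm of the difference of their projectors is $4(1-|\langle\phi|\psi\rangle|^2)$. Each of these alternatives therefore has $\Delta^2=4s^2r^2/(1+r^2)^s$.

The function $f_k(z)=\langle v_k(0)|A_k|v_k(z)\rangle$ is a polynomial in $z$, and $f_k(0)\ge1-\alpha$ for large $k$. By Cauchy–Schwarz and $A_k^2\le A_k$,

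$$
|f_k(z)|^2\le\langle v_k(z)|A_k|v_k(z)\rangle=(1+r^2)^{sk}\beta_k(z)\qquad(|z|=r).
$$

By Jensen's formula, the mean of $\ln|f_k|$ over this circle is at least $\ln|f_k(0)|$. Thus

$$
\frac1{2\pi}\int_0^{2\pi}-\frac1k\ln\beta_k(re^{i\theta})\,d\theta\le s\ln(1+r^2)-\frac2k\ln(1-\alpha).
$$

The integrands are nonnegative. By Fatou's lemma, their pointwise limit inferior has mean at most $s\ln(1+r^2)$, so it is at most that value for some $\theta$. This gives the required alternative. Finally,

$$
\frac{s\ln(1+r^2)}{\Delta^2}\le\frac{(1+r^2)^s}{4s},
$$

which tends to $1/(4s)$ as $r\to0$. This rules out every $c<4s$. ∎
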